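# The Finite-Blocklength Energy Penalty of FIFO Packet Scheduling: An Asymptotic Lower Bound for All Codes and a Matching Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter must deliver $K$ first-in-first-out (FIFO) packets over a Gaussian block fading channel, without feedback and under a hard energy budget. Arrival times, deadlines and channel gains are known in advance. Xu *et al.* optimized such a system at finite blocklength when each packet is sent as a separate codeword. We determine how much of the resulting penalty over the Shannon energy can be removed by arbitrary codes. When all times and packet sizes are scaled by $n\to\infty$, the minimum energy at packet error probability $\epsilon$ is
$$nE_0+\sqrt n\,\big(\kappa^*Q^{-1}(\epsilon)+O(1)\big).$$
Here $nE_0$ is the Shannon energy, the $O(1)$ term stays bounded as $\epsilon\to0$, and $\kappa^*$ is the value of an explicit finite-dimensional program. The result holds for every fixed FIFO instance, however many packets are pending and however the power varies in time.

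## I. Introduction

Slow transmission saves energy, and deadlines limit how slowly a packet can be sent. The best compromise is well understood when rate and power obey the Shannon formula [2], [3]. Short packets need additional energy. Work [1] accounts for this through the normal approximation of [4], and optimizes the blocklength and power of each packet.

The design in [1] gives each packet its own codeword and hence its own safety margin. Packets with overlapping windows could share a margin, so the energy found in [1] is not a lower bound for the link. Several works exploit such sharing. Work [5] concatenates short messages. Works [6], [7] treat long periodic streams, and [7] proves that a delay of $T$ blocks multiplies the moderate deviations constant by exactly $T$ on output-symmetric discrete channels, for a range of scalings. Works [8], [9] give achievability bounds for two overlapping messages on Gaussian channels. Work [10] obtains a tight second-order converse for the two-receiver Gaussian broadcast channel, where both messages occupy one block. None of these gives matching bounds for general arrivals and deadlines.

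This paper supplies such bounds for fixed offline FIFO instances, in the limit $n\to\infty$ followed by $\epsilon\to0$. The contributions are as follows.

- We prove an energy lower bound for all causal codes without feedback. The proof perturbs the noise in directions that depend on the code, in such a way that each decoder can undo part of the perturbation.
- We construct codes that attain the same coefficient $\kappa^*$. They use parity checks across packets to divide one channel fluctuation among several deadlines in prescribed fractions.
- For a constant gain, we show that no code reduces the penalty coefficient of [1] by more than a factor $\sqrt\omega$ when each window overlaps at most $\omega$ transmission slots. This factor is attained.

The converse borrows decision feedforward and change of measure from [7], [11], concentration of information densities from [12], and information–estimation identities from [13], [14]. The construction borrows dirty paper coding [16], [17] and the graph representation of submodular functions [18].

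**Synopsis:** Section II gives the model and Section III the main results. Section IV presents the code. Examples and conclusions follow in Sections V and VI.

## II. System Model and Problem Formulation

### A. System Model and General Codes

Packet $k$ has arrival time $G_k$, deadline $D_k>G_k$ and size $N_k>0$. Both time sequences are nondecreasing, $G_1=0$, and $G_{k+1}\le D_k$. The arrivals, deadlines and fading changes cut $(0,D_K]$ into finitely many *segments*. Segment $j$ has length $T_j$ and power gain $h_j>0$.

Let $\mathcal J_k$ be the set of segments in the window $(G_k,D_k]$, and let $i(j)=\min\{k:j\in\mathcal J_k\}$. Segment $j$ ends by $D_k$ exactly when $i(j)\le k$.

At scale $n$, the messages $W_k$ are independent uniform strings of $\lceil nN_k/\ln2\rceil$ bits. Segment $j$ has $m_j=nT_j+O(1)$ symbols, and
$$Y_j=X_j+Z_j,\qquad Z_j\sim\mathcal{CN}(0,I),$$
with independent noise across segments. Here $X_j$ is the signal after fading, so the transmitted energy is $\sum_j\|X_j\|^2/h_j$.

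A code makes $X_j$ an arbitrary function of the messages that have arrived. It decodes $W_k$ from all outputs up to $D_k$. Let $E^*(n,\epsilon)$ be the infimum of the energy budgets that a code can meet for every message tuple while decoding each packet with average error probability at most $\epsilon$.

Since packets may share symbols, gains are indexed by time rather than by packet as in [1]. The two channel models agree when the gain is constant. We impose no peak power limit.

### B. The First-Order Schedule

An *allocation* is an array $x_{jk}\ge0$, supported on $j\in\mathcal J_k$, with $\sum_jx_{jk}=N_k$. Put $R_j=\sum_kx_{jk}/T_j$ and $P_j=e^{R_j}-1$. The Shannon energy is
$$E_0=\min_x\sum_jT_jP_j/h_j .$$
Let $\mathcal X$ be the set of minimizers. By strict convexity they all have the same rates $R_j$. Define the water levels
$$\lambda_j=e^{R_j}/h_j,\qquad \nu_k=\min_{j\in\mathcal J_k}\lambda_j,\qquad \nu_0=0 .$$

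For $x\in\mathcal X$, call $(j,l)$ a *cell* of packet $l$ if $x_{jl}>0$. Optimality gives $\lambda_j=\nu_l$ for every cell. A *run* at level $s>0$ is a maximal interval $[k_1,k_2]$ of indices with $\nu_k>s$. Its *support* is $U=\bigcup_{k=k_1}^{k_2}\mathcal J_k$.

**Proposition 1.** *(a) Different runs at one level have disjoint supports. The cells in the support of a run are exactly the cells of its packets. (b) If $\nu_k\ne\nu_{k-1}$, no segment has cells of packets $l,o$ with $l<k\le o$.*

**Proof:** If the windows of $l<o$ share a segment, FIFO puts every intermediate window inside their union. Hence $\nu_r\ge\min(\nu_l,\nu_o)$ for $l\le r\le o$, which gives disjointness. If $j\in\mathcal J_k$ and $(j,l)$ is a cell, then $\nu_l=\lambda_j\ge\nu_k$, so $l$ lies in the run of $k$. For (b), every intermediate window contains the shared segment $j$, so all intermediate levels equal $\lambda_j$. ■

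## III. The Minimum Energy Penalty

For $x\in\mathcal X$, define
$$u_{jl}=\frac1{T_j}\sum_{o\ge l}x_{jo},\qquad \theta_{jl}=\tanh\frac{u_{jl}}2,\qquad w_j=1+e^{-R_j},$$
$$\sigma_{jl}^2=T_jw_j^2(\theta_{jl}-\theta_{j,l+1}). \tag{1}$$
Then $\sum_l\sigma_{jl}^2=T_jV_j$, where $V_j=1-e^{-2R_j}$ is the channel dispersion. Thus (1) divides the dispersion of a segment among its cells.

Let $\mathcal C_k$ be the set of cells $(j,l)$ with $i(j)\le k\le l$. These cells are received by $D_k$ and belong to packet $k$ or a later one. Put $\Gamma_{K+1}=0$ and
$$\Gamma_k(x)=\max_z\Big\{\sum_{(j,l):\,l\ge k}\sigma_{jl}z_{jl}\ :\ \sum_{(j,l)\in\mathcal C_r}z_{jl}^2\le1\ \text{ for } r=k,\dots,K\Big\}. \tag{2}$$
Finally, let
$$\kappa(x)=\sum_{k=1}^K\nu_k\big(\Gamma_k(x)-\Gamma_{k+1}(x)\big),\qquad \kappa^*=\min_{x\in\mathcal X}\kappa(x). \tag{3}$$
The minimum exists by continuity and compactness.

In both theorems below, $C$ and $\epsilon_0>0$ depend only on the instance, and $Q$ is the Gaussian tail function.

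**Theorem 1.** *For every instance of Section II and $0<\epsilon\le\epsilon_0$,*
$$\liminf_{n\to\infty}\frac{E^*(n,\epsilon)-nE_0}{\sqrt n}\ge\kappa^*Q^{-1}(\epsilon)-C.$$

**Proof:** See Appendix A. ■

**Theorem 2.** *For every instance of Section II and $0<\epsilon\le\epsilon_0$,*
$$\limsup_{n\to\infty}\frac{E^*(n,\epsilon)-nE_0}{\sqrt n}\le\kappa^*Q^{-1}(\epsilon)+C.$$

**Proof:** See Section IV. ■

By Proposition 1(a), program (2) separates at the end of a run. Hence $\Gamma_U:=\Gamma_{k_1}-\Gamma_{k_2+1}$ is its value on the cells of that run alone, and
$$\kappa(x)=\int_0^\infty\sum_{\text{runs at level }s}\Gamma_U\,ds. \tag{4}$$

**Corollary 1.** *If $g\ge0$ satisfies $\int_{G_k}^{D_k}g^2\le1$ for all $k$, then $\kappa^*\ge\sum_j\lambda_j\sqrt{V_j}\int_jg$, where $\int_j$ is the integral over segment $j$.*

**Proof:** Take $z_{jl}=\sigma_{jl}\big(\int_jg^2/(T_jV_j)\big)^{1/2}$. This is feasible because the cells of $\mathcal C_k$ lie in window $k$. By Cauchy–Schwarz, $\sum_l\sigma_{jl}z_{jl}\ge\sqrt{V_j}\int_jg$. Now apply (4). ■

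**Remark 1 (comparison with [1]).** For a constant gain, the Shannon optimum can serve the packets in consecutive slots with unique lengths $t_k$ [3]. The optimal blocklengths of [1], with the peak limit inactive, are $nt_k+o(n)$. Expanding the normal approximation gives the penalty coefficient
$$\kappa_{\rm sep}=\sum_k\nu_k\sqrt{t_k(1-e^{-2N_k/t_k})}.$$
Suppose each window overlaps at most $\omega$ slots. Taking $g=(\omega t_k)^{-1/2}$ on slot $k$ gives $\kappa^*\ge\kappa_{\rm sep}/\sqrt\omega$. Equality holds for $\omega$ equal packets with a common window.

## IV. A Code That Attains the Bound

Fix $x\in\mathcal X$ with $\kappa(x)=\kappa^*$. The code sends labels slightly too long to be decoded individually, and links them by parity checks. An integer $b$, a constant $M$, and a perturbation $x^{(n)}=x+O(n^{-1/2})$ with the same cells will be chosen below.

### A. Layered Signaling

Cut segment $j$ into $b$ blocks of $m=\lfloor m_j/b\rfloor$ symbols. An *atom* $a$ is a block together with a cell $(j,l)$ of its segment. It carries a label of
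$$L_a=nx^{(n)}_{jl}/b+M\sqrt n+O(1)\quad\text{nats}.$$

Within a block, drop $j$ and put $s_l=e^{u_l^{(n)}}$, $S_l=s_l-s_{l+1}$ and $\gamma_l=S_l/s_l$. Give each label value of each atom an independent Poisson process in $\mathbb C^m$ of intensity $e^{n^{1/4}}(\pi eS_l)^{-m}$.

In increasing order of $l$, the encoder picks a point $U_l$ of its label's process such that $X_l=U_l-\gamma_l\sum_{o<l}X_o$ satisfies
$$mS_l-1\le\|X_l\|^2\le mS_l,\qquad|\mathrm{Re}\langle X_l,X_o\rangle|\le1\quad(o<l).$$
A $\mathcal{CN}(0,S_lI)$ vector meets these conditions with probability $m^{-O(1)}$. The allowed region therefore has volume $(\pi eS_l)^mm^{-O(1)}$, and a point exists with probability $1-o(1)$. If none exists, set $X_l=0$. The block signal is $\sum_lX_l$.

A label *passes at level* $\zeta_a$ if its process meets the ball around $\gamma_lY$ whose expected number of points is
$$\exp\big(-L_a+\sqrt n(M+\zeta_a)\big). \tag{5}$$
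Wrong labels pass independently, each with probability at most (5).

For the true label, direct expansion gives
$$\|U_l-\gamma_lY\|^2=\frac{S_ls_{l+1}}{s_l}\big(m+\Xi_l-\Xi_{l+1}+O(1)\big),$$
$$\Xi_l=\frac{(s_l-1)(\|Z\|^2-m)-2\mathrm{Re}\langle\sum_{o\ge l}X_o,Z\rangle}{s_l}.$$
A ball of radius $r$ has volume at most $(\pi er^2/m)^m$. So the true label passes whenever $\zeta_a\ge\xi_a^{(n)}$, where $\xi_a^{(n)}=(\Xi_l-\Xi_{l+1})/\sqrt n+o(1)$.

By the central limit theorem, $\xi^{(n)}$ converges to a centered Gaussian vector $\xi$. Its blocks are independent, and identically distributed within each segment. If $C_{jl}$ is the sum of $\xi_a$ over the atoms of packets $o\ge l$ in segment $j$, then
$$\mathrm{Cov}(C_{jl},C_{jo})=T_j(1+e^{-u_{jl}})(1-e^{-u_{jo}}),\qquad l\le o. \tag{6}$$

### B. Parity Checks Across Packets

Consider variables with finite ordered ranges, and identify a set with its indicator variables. A *cut function* is the minimum, over auxiliary variables of this kind, of a sum of one-variable terms and submodular two-variable terms. Constraints of the form "$y\ge c$ implies $y'\ge c'$" are allowed. They may also be replaced by large penalties, which are submodular.

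**Proposition 2.** *Let $f$ be a finite cut function on sets of atoms, with $f(\emptyset)=0$. There are a finite field $\mathbb F$, a constant $M$, and, for large $n$, matrices $H_a$ with a common number of rows and $O(\sqrt n)$ columns, such that $\mathrm{rk}(A):=\mathrm{rank}[H_a]_{a\in A}\cdot\ln|\mathbb F|$ satisfies*
$$\big|\mathrm{rk}(A)/\sqrt n-M|A|-f(A)\big|\le\tfrac12\quad\text{for all }A.$$

**Proof:** Encode each variable by its threshold indicators. A submodular two-variable term becomes a linear function plus products of indicators with nonpositive coefficients. Since $-tt'=t(1-t')-t$, each product is represented by a directed edge [18]. Thus, up to a constant, $f(A)$ is the least capacity of a source–sink cut whose source side contains exactly the atoms in $A$.

Join each atom to the sink with capacity $M>2\max|f|$. Then $M|A|+f(A)$ is increasing. Up to a constant, it equals the maximum flow to the sink from the source together with $A$.

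Scale the capacities by a large factor and round them. Maximum flows are then ranks in a gammoid, and every gammoid is representable over all sufficiently large finite fields [19]. Quotient by the span of the source, and take a direct sum of the appropriate $\Theta(\sqrt n)$ number of copies. ■

Let $\mathcal A_k$ be the set of atoms of packets $k,\dots,K$. Let $\mathcal U_k\subseteq\mathcal A_{k+1}$ be the atoms not yet received at $D_k$. Write $\zeta(A)=\sum_{a\in A}\zeta_a$.

A vector $\zeta$ has *margin $g$ for packet $k$* if some set $B$ with $\mathcal U_k\subseteq B\subseteq\mathcal A_{k+1}$ satisfies
$$\zeta(B')-f(B')\le\zeta(B)-f(B)-g \tag{7}$$
for every $B'$ with $B\subseteq B'\subseteq\mathcal A_k$ that contains an atom of packet $k$.

**Proposition 3.** *For small $\epsilon$, there are $b$, $\Lambda$ and a finite cut function $f$ with $f(\emptyset)=0$ such that:*

*(a) $f(\mathcal A_k)=\Gamma_k(x)Q^{-1}(\epsilon)+O(1)$ whenever $\nu_k\ne\nu_{k-1}$, uniformly in $\epsilon$;*

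*(b) with probability at least $1-\epsilon/2$, $\|\xi\|_\infty\le\Lambda$ and $\xi$ has margin 4 for every packet.*

**Proof:** See Appendix B. ■

### C. Encoding and Decoding

Take $b$ and $f$ from Proposition 3 and the matrices from Proposition 2. Put
$$f_k=f(\mathcal A_k)-f(\mathcal A_{k+1}),\qquad x^{(n)}_{jk}=x_{jk}\Big(1+\frac{f_k+3}{N_k\sqrt n}\Big).$$
Regard labels as vectors over $\mathbb F$, and pad each $H_a$ with zero columns.

*Encoding.* Let $\mathcal K_k$ be the space of label tuples $(v_a)$ supported on $\mathcal A_k$ with $\sum_aH_av_a=0$. Choose a complement of $\mathcal K_{k+1}$ in $\mathcal K_k$. Its logarithmic size is
$$\sum_{a\in\mathcal A_k\setminus\mathcal A_{k+1}}L_a-\mathrm{rk}(\mathcal A_k)+\mathrm{rk}(\mathcal A_{k+1})\ge nN_k+\sqrt n .$$
Map $W_k$ injectively into this complement, and add the $K$ resulting tuples.

The labels of packet $k$ depend only on $W_1,\dots,W_k$, so the encoder is causal by FIFO. Together with the earlier messages, they determine $W_k$.

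*Decoding.* Consider the grid of mesh $1/|\mathcal A_1|$ in the cube $\|\zeta\|_\infty\le\Lambda+1$. Keep the vectors with margin 3 for packet $k$. Decoder $k$ searches for solutions of the parity checks that agree with the labels already decoded and pass all received tests at one of these vectors. It outputs the labels of packet $k$ if all such solutions agree on them.

Under the event of Proposition 3(b), $\xi$ lies strictly below a retained vector for each $k$. This is an open condition. Hence the true labels are accepted by all decoders with probability at least $1-\epsilon/2-o(1)$.

Now fix a retained $\zeta$ and its set $B$. Consider a solution that is wrong on packet $k$ and right on earlier packets. Let $B'$ be the union of $B$ with its wrong atoms. Reducing the checks modulo the columns of $B$ leaves at most
$$\exp\Big(\sum_{a\in B'\setminus B}L_a-\mathrm{rk}(B')+\mathrm{rk}(B)\Big)$$
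possibilities on $B'\setminus B$. All these atoms are received and have wrong labels. By (5), (7) and Proposition 2, some possibility passes with probability at most $e^{-2\sqrt n}$.

The number of triples $(k,\zeta,B')$ does not depend on $n$. So for large $n$, some realization of the Poisson processes has total error probability at most $\epsilon$.

*Energy.* Since $\lambda_j=\nu_k$ on cells, every codeword has energy at most
$$nE_0+\sqrt n\sum_k\nu_k(f_k+3)+O(1).$$
By Proposition 3(a),
$$\sum_k\nu_kf_k=\sum_k(\nu_k-\nu_{k-1})f(\mathcal A_k)=\kappa^*Q^{-1}(\epsilon)+O(1).$$
This proves Theorem 2. ■

## V. Examples

All examples have unit gain.

### A. Two Packets with a Common Arrival

Let the deadlines be 1 and 2 and the sizes $R-B$ and $R+B$, with $0\le B<R$. The optimal allocation is unique. With $V=1-e^{-2R}$, (2) gives
$$\kappa^*=e^R\sqrt V\sqrt{2+2\sqrt{1-\frac{\tanh(B/2)}{\tanh(R/2)}}},\qquad \kappa_{\rm sep}=e^R\sqrt V\sqrt{2+2\sqrt{1-\frac{B^2}{R^2}}}.$$
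For $B=0$, separate coding attains $\kappa^*$ although both packets are known from the start. For $B=R/2$, the ratio $\kappa^*/\kappa_{\rm sep}$ tends to about $0.96$ as $R\to0$ and $0.73$ as $R\to\infty$.

### B. Periodic Traffic

Take equal packets with $G_k=k-1$ and $D_k=\min(k+\omega-1,K)$, where $\omega$ divides $K$. Each segment has one cell, and (2) constrains every $\omega$ consecutive squares. The value is $\kappa^*=\kappa_{\rm sep}/\sqrt\omega$, a Gaussian counterpart of the factor in [7].

Next, take the nominal traffic of one simulation in [1]: five equal packets with spacing 6 and lifetime 10. The slots have length 6.8. Corollary 1 with $g=1/\sqrt{10}$ gives $\kappa^*\ge\sqrt{0.68}\,\kappa_{\rm sep}$. No code removes more than 18% of the penalty coefficient in this instance.

## VI. Conclusions

Formula (3) gives the exact leading coefficient of the finite-blocklength energy penalty for every fixed offline FIFO instance without feedback, in the regime of long blocks and small error probability. The bounded correction to $\kappa^*Q^{-1}(\epsilon)$ at a fixed $\epsilon$ is not determined. The construction is an existence proof, and approaching it at practical blocklengths remains open.

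## Appendix A: Proof of Theorem 1

Fix $\epsilon$ and put $q=Q^{-1}(\epsilon)$. Take codes along a subsequence attaining the lower limit. We may assume that their energy is at most $nE_0+O(\sqrt n)$.

Embed each output in a path $Y_j(t)=tX_j+B_j(t)$, $0\le t\le1$. The $B_j$ are independent complex Brownian motions with $B_j(1)=Z_j$. Reveal the paths in segment order, and let $\mathcal Y_{j,t}$ be the history.

**Step 1: A regular subcode.** Let $\iota_l(j,t)$ be the log-likelihood ratio of the law of $\mathcal Y_{j,t}$ given $W$ to its law given $W_{<l}$. Given $W$, it is minus the logarithm of a sum of exponentials of affine functions of the noise, each with gradient $O(\sqrt n)$. By the Gaussian Poincaré inequality, its conditional variance is $O(n)$. Its conditional mean lies in $[0,O(n)]$.

At least half of the message tuples have probability at most $2K\epsilon$ of any decoding error. Sort them by the integer parts of all $\|X_j\|^2$ and all $\mathbb E[\iota_l(j,t)\mid W]$, for $t$ in a grid of mesh $1/\lceil\ln n\rceil$. The largest class $\Omega$ has probability $e^{-O(\ln^2n)}$. From now on $W$ is uniform on $\Omega$, and the resulting law is $\mathbb P$.

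Recomputing $\iota_l$ with this prior changes it by $O(\ln^2n)$ in $L^1$. Indeed, the change is a log-likelihood ratio with mean $O(\ln^2n)$, and its negative part has mean at most 1. So both versions are within $o(n)$ of a constant in $L^1$ at grid points.

Put $\hat X_{jl}(t)=\mathbb E[X_j\mid W_{<l},\mathcal Y_{j,t}]$ and $e_{jl}=X_j-\hat X_{jl}$. The likelihood-ratio formula [13], [14] gives
$$d\iota_l=\|e_{jl}\|^2dt+2\mathrm{Re}\langle e_{jl},dB_j\rangle .$$
Along a subsequence, the bounded monotone functions $\mathbb E\|e_{jl}(t)\|^2/m_j$ converge to functions $\mu_{jl}(t)$, nonincreasing in $t$ and in $l$. The martingale term has variance $O(n)$, and $\|e_{jl}\|^2=O(n)$ surely. Hence, for bounded measurable $g$,
$$m_j^{-1}\int_0^1g\,\|e_{jl}\|^2\to\int_0^1g\,\mu_{jl}\quad\text{in probability}.$$

The innovation $B_j+\int e_{jl}$ is a Brownian motion for the filtration of $(W_{<l},\mathcal Y)$. If $\psi$ is adapted to that filtration and $\mathbb E\int\|\psi\|^2=O(n)$, then $\int\mathrm{Re}\langle\psi,e_{jl}\rangle$ is a difference of two Itô integrals. It is therefore $O_{\mathbb P}(\sqrt n)$.

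Apply this to $\psi=g(\hat X_{jl}-\hat X_{jo})$ for $o\le l$, and to $\psi=g\big((1+P_jt)\hat X_{jl}-P_jY_j\big)$. In probability,
$$\frac1{m_j}\int g\,\mathrm{Re}\langle e_{jo},e_{jl}\rangle\to\int g\mu_{jl},\qquad \frac1{m_j}\int g\,\mathrm{Re}\langle e_{jl},X_j-P_jB_j\rangle\to\int g\,(1+P_jt)\mu_{jl}. \tag{8}$$

**Step 2: The allocation of the code.** Define $u_{jl}=\int_0^1\mu_{jl}$ and $x_{jl}=T_j(u_{jl}-u_{j,l+1})\ge0$. Then $x_{jl}$ is the limit of $I(W_l;Y_j\mid W_{<l},Y_{<j})/n$. It vanishes before $G_l$, and $\sum_jx_{jl}\le N_l$.

Under the original prior, consider the event that $W_l$ is decoded correctly while $\iota_l-\iota_{l+1}\le nN_l-\sqrt n$ at $D_l$. On this event the decoded message has posterior probability at most $e^{-\sqrt n}$, so the event has probability at most $e^{-\sqrt n}$. It remains negligible on $\Omega$. Concentration then gives $\sum_{j\in\mathcal J_l}x_{jl}\ge N_l$.

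Thus $x$ is an allocation. Along a further subsequence, $u_{j1}\le\ln(1+\lim\|X_j\|^2/m_j)$. The energy assumption forces $x\in\mathcal X$ and $\|X_j\|^2/m_j\to P_j$.

Define
$$\theta'_{jl}=\Big(2\int_0^1\frac{dt}{\mu_{jl}(t)}\Big)^{-1},$$
with value 0 if the integral diverges. We claim that
$$\theta'_{jl}\le\theta_{jl},\qquad\theta'_{j1}=\theta_{j1}. \tag{9}$$

Put $p=e^{u_{jl}}-1$. The vector $Y_j(t)/t$ is distributed as $Y_j(1)$ plus independent noise of variance $1/t-1$. The conditional entropy power inequality [15] therefore gives $\int_0^t\mu_{jl}\ge\ln(1+pt)$, with equality at $t=1$. Take $g=(1+pt)/(1+p/2)$. Cauchy–Schwarz and integration by parts give
$$2\theta'_{jl}\le\int g^2\mu_{jl}\le\int\frac{g^2p}{1+pt}=\frac{2p}{p+2}=2\theta_{jl}.$$
For $l=1$, the capacity bound also gives $\int_0^t\mu_{j1}\le\ln(1+P_jt)$. So $\mu_{j1}=P_j/(1+P_jt)$ almost everywhere, and (9) follows.

**Step 3: The perturbation.** Fix a run $[k_1,k_2]$ with support $U$, and let $z$ attain $\Gamma_U$. For $j\in U$, consider the step function equal to $z_{jl}/\sigma_{jl}$ on $(\theta_{j,l+1},\theta_{jl}]$. Let $\alpha_{jl}$ be its average on $(\theta'_{j,l+1},\theta'_{jl}]$, or zero if that interval is empty. Define $\sigma'$ from $\theta'$ as in (1). By (9) and Jensen's inequality,
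$$\sum_{j\in U}\sum_l\alpha_{jl}\sigma_{jl}'^2=\Gamma_U,\qquad\sum_{j\in U:\,i(j)\le k}\ \sum_{l\ge k}\alpha_{jl}^2\sigma_{jl}'^2\le1\quad(k\le k_2). \tag{10}$$
For $k<k_1$, the second bound uses constraint $k_1$ of (2).

Let $g_{jl}$ be proportional to $1/(\mu_{jl}+\eta)$ with integral 1, and put $v_{jl}=g_{jl}e_{jl}$. Let $n\to\infty$ and then $\eta\to0$. By (8), for $o\le l$,
$$\frac1{m_j}\int\mathrm{Re}\langle v_{jo},v_{jl}\rangle\to2\theta'_{jl},\qquad\frac1{m_j}\int\mathrm{Re}\langle v_{jl},X_j-P_jB_j\rangle\to(2+P_j)\theta'_{jl}. \tag{11}$$
If $\theta'_{jl}>0$, this is dominated convergence, since $1/\mu_{jl}$ is integrable. Otherwise it follows from $g_{jl}\mu_{jl}\le\big(\int(\mu_{jl}+\eta)^{-1}\big)^{-1}\to0$.

Put $c=q-2\sqrt K-2$. Define drifts, zero outside $U$, by
$$d_j^{(k)}=\frac{cw_j}{2\sqrt n}\sum_{l\ge k}\alpha_{jl}(v_{jl}-v_{j,l+1}).$$
For fixed $\eta$ they are bounded uniformly in $n$. By (11), the differences $v_{jl}-v_{j,l+1}$ are asymptotically orthogonal. Fix $\eta$ small. By (10), with probability tending to one,
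$$\sum_{i(j)\le k}\int\|d_j^{(k)}\|^2\le\frac{(c+1)^2}2\quad(k\le k_2), \tag{12}$$
$$\sum_{j\in U}\frac2{1+P_j}\int\mathrm{Re}\langle d_j^{(1)},X_j-P_jB_j\rangle\ge\sqrt n\,(c\Gamma_U-1). \tag{13}$$

By Girsanov's theorem, there is a law $\mathbb P'$ under which $B'=B+\int d^{(1)}$ is Brownian and $W$ keeps its distribution. Its density with respect to $\mathbb P$ has bounded second moment. So events whose probability tends to one under $\mathbb P$ do so under $\mathbb P'$ as well.

**Step 4: Decoding survives the perturbation.** Because $\int g_{jl}=1$,
$$\int(v_{jl}-v_{j,l+1})=\int\big(g_{j,l+1}\hat X_{j,l+1}-g_{jl}\hat X_{jl}\big).$$
This depends only on the observed paths and $W_{\le l}$. A receiver that knows $W_{<k}$ can therefore compute
$$Y_j(1)+\int\big(d_j^{(1)}-d_j^{(k)}\big)=X_j+B_j'(1)-\int d_j^{(k)}$$
for every $j$ with $i(j)\le k$, and give these vectors to the original decoder $k$.

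A second Girsanov change, with drift $d^{(k)}$ on these segments, restores the original channel law. Under it, the error probability is at most $2K\epsilon$. By (12) and Chebyshev's inequality, the log-density of $\mathbb P'$ with respect to this law is at most
$$\tfrac12(c+1)^2+2\sqrt K(c+1)\le\tfrac12(q-1)^2,$$
except with $\mathbb P'$-probability $1/(4K)+o(1)$. Since $\epsilon\le e^{-q^2/2}$, decoder $k$ errs under $\mathbb P'$ with probability at most $2Ke^{1/2-q}+1/(4K)+o(1)$.

For small $\epsilon$, successive decoding thus recovers $W_1,\dots,W_{k_2}$ from the paths up to $D_{k_2}$ with $\mathbb P'$-probability at least $1/2-o(1)$.

**Step 5: The cost.** Define a reference law up to $D_{k_2}$ as follows. Keep the original prior and the paths before $U$, and drive the paths in $U$ by independent $\mathcal{CN}(0,P_jI)$ inputs. Under this law, the run is decoded correctly with probability at most $e^{-nN_U}$, where
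$$N_U=\sum_{k=k_1}^{k_2}N_k=\sum_{j\in U}T_jR_j .$$

The log-density of $\mathbb P'$ with respect to the reference law is
$$\sum_{j\in U}\big(m_jR_j+\Delta_j+\Psi_j(B_j(1))\big)+O_{\mathbb P'}(\ln^2n), \tag{14}$$
where
$$\Delta_j=\frac{\|X_j\|^2-m_jP_j}{1+P_j},\qquad\Psi_j(Z)=\frac{2\mathrm{Re}\langle X_j,Z\rangle-P_j(\|Z\|^2-m_j)}{1+P_j}.$$
Correct decoding with (14) below $nN_U-n^{1/4}$ has $\mathbb P'$-probability at most $e^{-n^{1/4}}$. By Step 4, (14) is at least this threshold with probability at least $1/2-o(1)$.

Integration by parts gives $\mathrm{Re}\langle\int d_j^{(1)},B_j(1)\rangle=\int\mathrm{Re}\langle d_j^{(1)},B_j\rangle+O_{\mathbb P}(1)$. Expanding the quadratic $\Psi_j$ and using (13), we obtain, with probability tending to one,
$$\sum_U\Psi_j(B_j(1))\le\sum_U\Psi_j(B_j'(1))-\sqrt n(c\Gamma_U-1)+o(\sqrt n).$$
Under $\mathbb P'$, the sum on the right has mean zero and variance at most $nD_K+O(1)$. It is at most $2\sqrt{nD_K}$ with probability at least $3/4-o(1)$.

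The two events intersect, and each $\Delta_j$ varies by at most 1 on $\Omega$. Hence, throughout $\Omega$,
$$\sum_{j\in U}\Delta_j\ge\sqrt n\big(c\Gamma_U-2\sqrt{D_K}-2\big). \tag{15}$$

The energy is $nE_0+\sum_j\lambda_j\Delta_j+O(1)$. Put $\lambda_j'=\max\{\nu_k:j\in\mathcal J_k\}$. If $R_j>0$, then $\lambda_j'=\lambda_j$. If $R_j=0$, then $\lambda_j'\le\lambda_j$ and $\Delta_j\ge0$. By Proposition 1(a),
$$\sum_j\lambda_j\Delta_j\ge\sum_j\lambda'_j\Delta_j=\int_0^\infty\sum_{\text{runs at level }s}\ \sum_{j\in U}\Delta_j\,ds .$$
There are finitely many distinct runs, so (4) and (15) prove the theorem. ■

## Appendix B: Proof of Proposition 3

We first show that a cut function can extract prescribed fractions of a Gaussian sum.

**Lemma 1.** *Let $\alpha_1,\dots,\alpha_r>0$ sum to one, let $\Phi\subset[0,1]$ be finite and contain 0 and 1, and let $\eta>0$. There are $b$ and a cut function $c(A,\phi)$, for $A\subseteq[b]$ and $\phi_1\le\dots\le\phi_r$ in $\Phi$, with the following properties.*

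*(i) Where $c$ is finite, $A=\emptyset$ exactly when $\phi=\mathbf 0$, and $A=[b]$ exactly when $\phi=\mathbf 1$. Also $c(\emptyset,\mathbf 0)=c([b],\mathbf 1)=0$.*

*(ii) If the $\xi_i$ are independent $\mathcal N(0,1/b)$, then with probability at least $1-\eta$, for all $\phi$,*
$$\Big|\max_A\{\xi(A)-c(A,\phi)\}-\xi([b])\sum_l\alpha_l\phi_l\Big|\le\eta .$$

*Any multiple of $b$ also works.*

**Proof:** *The case $r=1$.* Let $N$ be standard normal and $\tau$ large. Put $\beta=1-Q(\tau)$ and $\gamma=\mathrm{Var}\min(N,\tau)$. Regression on $N$ gives
$$0\le\gamma-\beta^2\le\mathbb E(N-\tau)_+^2\le2Q(\tau)/\tau^2 .$$
Consequently, for all $s\ge0$,
$$\gamma^s-\beta^{2s}\le\frac{\gamma-\beta^2}{1-\gamma}\le\frac2{\tau^2-2}. \tag{16}$$
For $\phi\in\Phi\setminus\{1\}$, choose nondecreasing integers $s(\phi)$ with $s(0)=0$ and $|1-\beta^{s(\phi)}-\phi|\le Q(\tau)$.

Build a tree of height greater than every $s(\phi)$. Leaf $i$ has inflow $\xi_i$. A nonroot node $v$ passes the minimum of its inflow and $\tau_v$ to its parent. Here $\tau_v$ is its mean inflow plus $\tau$ standard deviations. Let $F_s$ be the total inflow at height $s$.

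Choose the numbers of children successively large. The inflow of a node and the sum of its leaves form a sum of independent identically distributed square-integrable vectors. After normalization, this pair is arbitrarily close to a Gaussian pair in quadratic Wasserstein distance. For a Gaussian pair, clipping multiplies the covariance by $\beta$ and the inflow variance by $\gamma$. Thus $\mathrm{Var}(F_s-\beta^sF_0)/\mathrm{Var}F_0$ can be made arbitrarily close to the left side of (16).

Give each node a binary variable $t_v\ge t_{\mathrm{parent}(v)}$, and let $A$ be the set of leaves with value 1. If $\phi<1$, require $t_v=0$ at heights at least $s(\phi)$. If $\phi=1$, require the root to have value 1. Charge
$$\sum_{v\ne\rm root}\tau_v\big(t_v-t_{\mathrm{parent}(v)}\big),$$
plus $\mathbb E[F_0-F_{s(\phi)}]$ when $\phi<1$.

Consider a subtree rooted below height $s(\phi)$, with parent value $t$. By induction, its best value is $t$ times its outflow plus the total amount clipped inside it. So for $\phi<1$, the maximum in (ii) is $F_0-F_{s(\phi)}$ minus its mean. By (16) and Chebyshev's inequality, this approximates $\phi F_0$. For $\phi=1$ it equals $F_0$.

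To obtain (i), add one atom that belongs to $A$ exactly when $\phi>0$, and another that belongs to $A$ exactly when $\phi=1$. Their effect vanishes as the tree grows.

*General $r$.* Take a function $c_0$ from the first case, with grid $\Phi$, on $b_0$ groups. On each group $i$, take another such function $c_i$, rescaled to the group's variance and with accuracy $\eta/(2b_0)$. Its control $\psi_i$ ranges over $\{0\}\cup\{\alpha_l+\dots+\alpha_r:l\le r\}$.

Put $A_l=\{i:\psi_i\ge\alpha_l+\dots+\alpha_r\}$ and
$$c(A,\phi)=\min_\psi\Big\{\sum_ic_i(A\cap\text{group }i,\psi_i)+\sum_l\alpha_lc_0(A_l,\phi_l)\Big\}.$$
Since $\psi_i=\sum_l\alpha_l\mathbf 1\{i\in A_l\}$, maximizing over $A$ gives $\sum_l\alpha_l\big(\xi(A_l)-c_0(A_l,\phi_l)\big)$ up to $\eta/2$. This remains to be maximized over $A_1\subseteq\dots\subseteq A_r$.

The nesting costs nothing. For $\phi\le\phi'$, the coordinatewise minimum and maximum of feasible tree configurations are feasible for $\phi$ and $\phi'$ respectively, and the objective is linear in the configuration. Thus (ii) holds when $c_0$ has accuracy $\eta/2$. Property (i) is inherited. For multiples of $b$, tie atoms together in equal groups. ■

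**Independent coordinates.** In segment $j$, put $\rho_l=w_j/(1+e^{-u_{jl}})$. For a cell $(j,o)$, define weights
$$\alpha_{ol}=\rho_l-\rho_{l+1}\quad(l<o),\qquad\alpha_{oo}=\rho_o .$$
They sum to one and are positive exactly when $(j,l)$ is a cell. Define $z_{jl}$ by
$$\sigma_{jl}z_{jl}=\sum_{o\ge l}\alpha_{ol}(C_{jo}-C_{j,o+1})=\rho_lC_{jl}-\rho_{l+1}C_{j,l+1}. \tag{17}$$
By (6), $\mathrm{Cov}(\rho_lC_{jl},\rho_oC_{jo})=T_jw_j^2\theta_{jo}$ for $l\le o$. So the $z_{jl}$ are independent standard normals.

Choose $\bar q$ with $\Pr(\|z\|>\bar q)=\epsilon/8$. The dimension is fixed, so $\bar q=Q^{-1}(\epsilon)+O(1)$.

**The cut function.** Let $1/\delta$ be a large integer. Give each cell a control $\phi_{jl}\in\{0,\delta,\dots,1\}$, nondecreasing in $l$. Introduce variables $0=p_0\le p_1\le\dots\le p_K$ in $\{0,\delta,\dots,1/\delta\}$.

Put $y(p)=1/(2(p+\delta))$ for $p\ge0$, extended by its tangent for $p<0$. Define
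$$F(\phi,p)=\frac{\bar q^2p_K}2+\sum_{(j,l)}\Big\{\sigma_{jl}^2\big[\phi_{jl}^2y(p_l)+y(p_l-p_{i(j)-1})-y(p_l)\big]+8\cdot\mathbf 1\{\phi_{jl}>0\}\Big\}.$$
Its two-variable terms are submodular, because $y$ is decreasing and convex.

For each cell $(j,o)$, take a function $c_{jo}$ from Lemma 1 with weights $\alpha_{ol}$ and controls $(\phi_{jl})_{l\le o}$. Rescale it to the variance of the cell's atoms, and use a common $b$. Set
$$f(A)=\min_{\phi,p}\Big\{F(\phi,p)+\sum_{(j,o)}c_{jo}\big(A\cap\text{atoms of }(j,o),\phi\big)\Big\}.$$
Then $f(\emptyset)=0$. By (17), the accuracies can be chosen so that, with probability at least $1-\epsilon/8$,
$$\Big|\max_A\Big\{\xi(A)-\sum c_{jo}\Big\}-\sum\phi_{jl}\sigma_{jl}z_{jl}\Big|\le1\quad\text{for all }\phi. \tag{18}$$

Choose $\Lambda$ with $\Pr(\|\xi\|_\infty>\Lambda)\le\epsilon/8$. Replace the constraints by penalties so large that feasible values of $f$ are unchanged and infeasible sets are worse than all feasible sets by at least 4 whenever $\|\xi\|_\infty\le\Lambda$.

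We use one observation twice. If $\phi_{jl}=0$ for all $l<k$, then setting $p_l=0$ for $l<k$ does not increase $F$.

**Proof of (a).** By Proposition 1(b) and Lemma 1(i), the set $\mathcal A_k$ is feasible and forces $\phi_{jl}=\mathbf 1\{l\ge k\}$. Write $\mu_r=p_r-p_{r-1}$. Apart from the charge of 8 per cell, $f(\mathcal A_k)$ tends as $\delta\to0$ to
$$\inf_{\mu_k,\dots,\mu_K>0}\Big\{\frac{\bar q^2}2\sum_{r\ge k}\mu_r+\sum_{(j,l):\,l\ge k}\frac{\sigma_{jl}^2}{2\sum_{r\ge k:\,(j,l)\in\mathcal C_r}\mu_r}\Big\}.$$
This is the Lagrange dual of (2) with radius $\bar q$. It equals $\bar q\,\Gamma_k$, since $z=0$ is strictly feasible. Taking $\delta$ small proves (a).

**Proof of (b).** Assume (18), $\|z\|\le\bar q$ and $\|\xi\|_\infty\le\Lambda$. Let $B$ maximize $\xi(B)-f(B)$ subject to $\mathcal U_k\subseteq B\subseteq\mathcal A_{k+1}$.

Take a feasible $B'$ as in (7), with minimizing $(\phi,p)$. By Lemma 1(i), the controls vanish for $l<k$ and equal 1 in segments not yet received. Moreover, some $\phi_{jk}$ is positive. We may assume $p_l=0$ for $l<k$.

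Put $\mu=p_k$ and $p_l'=(p_l-\mu)_+$. On $\mathcal C_k$, replace $\phi_{jl}$ by
$$\phi'_{jl}=\phi_{jl}\,\frac{p_l-\mu}{p_l+\delta},$$
rounded down to the grid. Leave the other controls unchanged. This preserves their order and sets all controls of packet $k$ to zero.

Consider the resulting change in $\sum\phi_{jl}\sigma_{jl}z_{jl}-F(\phi,p)$.

- The term in $p_K$ gains $\mu\bar q^2/2$, and the indicator charges gain at least 8.
- A cell not yet received contributes $\sigma_{jl}^2y(p_l-p_{i(j)-1})$ to $F$. This is unchanged, because $i(j)-1\ge k$.
- For a cell of $\mathcal C_k$, put $t=\sigma_{jl}\phi_{jl}/(p_l+\delta)$. Its old contribution is $(p_l+\delta)(tz_{jl}-t^2/2)$. Before rounding, its new contribution is at least $(p_l-\mu)(tz_{jl}-t^2/2)$. The loss is at most $(\mu+\delta)z_{jl}^2/2$, and rounding loses at most $\delta\sigma_{jl}\bar q$.

The total gain is at least $8-\delta\bar q^2/2-\delta\bar q\sum\sigma_{jl}$, which is at least 7 for small $\delta$.

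The best atom set for $\phi'$ lies between $\mathcal U_k$ and $\mathcal A_{k+1}$. Applying (18) to both $\phi$ and $\phi'$ gives
$$\xi(B)-f(B)\ge\xi(B')-f(B')+5,$$
which proves (b). ■
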